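# Timely Status Updates over Noisy Channels: The High-Resolution Age-Distortion Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the minimum age of information (AoI) of analog samples that must cross a noisy channel with mean-squared error (MSE) at most $D$. The source lies in a bounded interval and has a bounded conditional density. Three links are treated: a discrete memoryless channel (DMC) with output feedback, a DMC with positive transition probabilities, and a peak-limited Gaussian channel, the last two with at most sparse acknowledgments. We prove that, over all causal schemes, the lower limit of $\mathrm{AoI}/\ln(1/D)$ as $D\to0$ is $3/(2\mathcal E)$. Here $\mathcal E$ is the best MSE exponent for sending one sample to a receiver that may reject it with vanishing probability. Zero-wait sampling and uniform quantization, followed by a suitable channel code, attain this value. We show that the limit exists, and evaluate it, for every DMC with output feedback and for the wideband Gaussian channel with sparse acknowledgments. On the latter, the minimum AoI is $(3+\sqrt5)/2$ times what capacity predicts. The law holds for the $\rho$th error moment whenever $\rho\le2$, and one fixed channel violates it for every $\rho>2$.

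## I. Introduction

A remote monitor needs measurements that are both recent and accurate. Accuracy takes channel time, during which the measurement ages. Channel noise makes this conflict harder to resolve. One wrong leading digit can outweigh many accurate updates, so the receiver must also wait until it can trust what it has decoded. The transmitter might use that waiting time to begin a newer sample. It is therefore unclear both how small the age can be and whether samples should be sent one at a time.

AoI was introduced in [2], and it was shown in [3] that zero-wait sampling can be suboptimal. Timely lossless codes were studied in [4], and distortion controlled by processing time in [5]. Li and Zhang [1] jointly optimized a sampler, a quantizer and a prefix code for a noiseless binary channel. They showed that zero-wait sampling with uniform quantization is asymptotically optimal in that architecture, with $\mathrm{AoI}\sim\frac34\log_2(1/D)$. For unreliable channels, [6]–[8] treat digital messages, and [9] optimizes the sampling of a quantized process under two prescribed coding schemes. These works do not determine the age-distortion slope of a noisy channel.

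The transmission of a single real number has its own literature. When the receiver must always decide, Burnashev [10] found the MSE exponent of the wideband Gaussian channel, and bounds for other channels appear in [11], [12]. Decoding of messages with a reject option was studied in [13], [14]. For DMCs with feedback, the variable-length reliability function is known [15], as are the limits of unequal error protection [17], [18].

This paper considers the system in Fig. 1, with no architecture imposed. The transmitter may inspect values before selecting a sample, abandon a transmission, or encode many samples together.

```
X_t → [causal transmitter] → [noisy channel] → [receiver] → time stamp, estimate
               ↑_____________ outputs or ACKs ______|
```
*Fig. 1. System model.*

The main contribution is to reduce this problem, at high resolution, to the transmission of one sample (Theorem 1). The reduction holds even on links whose one-sample exponent is unknown. Its converse shows that each nat sent early about later samples could have bought the current sample $1/(1+\rho)$ nats of reliable precision. An exchange rate of $1/3$ is enough to make overlapping transmissions useless, and MSE is exactly the critical case (Theorem 4).

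We then evaluate the exponent. For DMCs with output feedback (Theorem 2), the construction and the underlying tradeoff come from [16]–[18], and we prove the exponential strong converse that the reduction needs. For the wideband Gaussian channel (Theorem 3), the code is classical, and the matching converse is, to our knowledge, new.

Section II gives the model. Section III states the results and proves Theorem 1. Section IV gives numerical values, and Section V concludes. The remaining proofs are in the appendices.

## II. System Model

Logarithms are natural, and $\rho>0$ is fixed. MSE corresponds to $\rho=2$. The source produces $X_s$ at time $s=0,1,\dots$ and satisfies the following condition.

*Condition A:* $X_s\in[0,1]$, and the conditional density of $X_s$ given all earlier samples exists and is at most a constant $M$.

### A. Links

Slot $t$ ends at time $t$. It has channel input $A_t$ and output $Y_t$. The channel is memoryless, has capacity $C>0$ per slot, and is of one of three types.

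- **(L1)** A DMC $W$ whose outputs are fed back without noise. Every output letter is reachable from some input.
- **(L2)** A DMC $W$ with all transition probabilities positive, and ACK feedback.
- **(L3)** The channel $Y_t=A_t+Z_t$ with $Z_t$ standard normal in $\mathbb R^w$, and ACK feedback. The inputs lie in a fixed bounded set. In the *wideband* version, a scheme may instead choose any finite $w$, subject to $\|A_t\|^2\le2C$ in every slot.

*ACK feedback* means that the receiver may return noiseless pulses at least $g(D)$ slots apart, where $g$ is any fixed function with $g(D)\to\infty$ as $D\to0$. Our schemes never use these pulses, so all results for (L2) and (L3) also hold without feedback.

### B. Causal Schemes

The two terminals share randomness that is independent of the source and the noise. The input $A_t$ is any measurable function of this randomness, of $X_0,\dots,X_{t-1}$, and of the feedback received so far.

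At time $t$, the receiver uses the shared randomness and $Y^t=(Y_1,\dots,Y_t)$ to announce a time stamp $U_t\in\{0,\dots,t\}$ and an estimate $\hat X_t$ of $X_{U_t}$. The age and the distortion are

$$
\mathrm{AoI}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[t-U_t],\qquad
\mathrm{Dist}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE|X_{U_t}-\hat X_t|^\rho .
$$

As in [1], distortion is measured against the time-stamped sample. We average it over time because a general scheme has no packets to average over.

### C. Overall Optimization Problem

The age-distortion function is

$$
\mathrm{AoI}^*(D)=\inf\{\mathrm{AoI}:\ \mathrm{Dist}\le D\},
$$

where the infimum is over all causal schemes.

### D. Preliminaries

**Definition 1.** A *one-sample code* of length $L$ sends a variable $\tau$, uniform on $[0,1]$, in $L$ slots. It may use shared randomness, and on (L1) it may use the output feedback. The receiver either rejects, or accepts and outputs $\hat\tau$. Put

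$$
p=P(\text{accept}),\qquad \delta=E[|\tau-\hat\tau|^\rho;\ \text{accept}].
$$

An exponent $\theta$ is *achievable* if codes with $p\to1$ and $\delta\le e^{-\theta L}$ exist along some sequence $L\to\infty$. The supremum of the achievable exponents is denoted by $\mathcal E$.

For a deterministic code, define the *posterior precision*

$$
\Gamma=-\ln\min_{c\in[0,1]}E[|\tau-c|^\rho\mid Y^L]\ge0 .
$$

Since $\delta\ge E[e^{-\Gamma};\text{accept}]$, every $x$ satisfies

$$
p\le P(\Gamma\ge x)+\delta e^{x}. \tag{1}
$$

The maximum-entropy bound under a moment constraint gives

$$
I(\tau;Y^L)\ge E[\Gamma]/\rho-O(1). \tag{2}
$$

By (1), for each $\theta<\mathcal E$ there is a sequence of deterministic codes with $P(\Gamma\ge\theta L)\to1$. Together with (2) and $I(\tau;Y^L)\le CL$, this gives the upper bound in

$$
\frac{\rho C}{1+\rho}\le\mathcal E\le\rho C. \tag{3}
$$

For the lower bound, quantize uniformly at rate $R=C/(1+\rho)$ and use a random code with Shannon's threshold decoder [21] at level $(C-\epsilon)L$. The true codeword passes with probability tending to one. Some wrong codeword passes with probability $O(e^{-(C-\epsilon-R)L})$.

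We use the Azuma, bounded-difference and Gaussian concentration inequalities [22]. We also use the following result of [19]. If $\phi$ is a bounded random vector, $Z$ is an independent standard normal vector and $Y_\sigma=\sqrt\sigma\phi+Z$, then $I(\sigma)=I(\phi;Y_\sigma)$ is concave, $I(0)=0$, and

$$
I'(\sigma)=\tfrac12E\|\phi-E[\phi\mid Y_\sigma]\|^2. \tag{4}
$$

## III. Main Results

**Theorem 1.** Let $0<\rho\le2$. For every source satisfying Condition A and every link of type (L1), (L2) or (L3),

$$
\liminf_{D\to0}\frac{\mathrm{AoI}^*(D)}{\ln(1/D)}=\frac{3}{2\mathcal E}. \tag{5}
$$

This value is approached by zero-wait sampling, uniform quantization, and the use of a one-sample code for each sample.

For a DMC, let $W_x=W(\cdot|x)$. Let $I(P)$ and $PW$ be the mutual information and the output law under the input law $P$. When $W$ is positive, define

$$
\mathcal K=\operatorname{conv}\{(I(P),\ \mathrm{KL}(PW\|W_x)):\ P\text{ an input law},\ x\text{ an input letter}\}.
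$$

**Theorem 2.** On (L1), for every $\rho>0$,

$$
\mathcal E=\begin{cases}\displaystyle\max_{(i,j)\in\mathcal K}\min\{\rho i,\,j\},&\text{if all entries of }W\text{ are positive},\\[2mm] \rho C,&\text{otherwise.}\end{cases} \tag{6}
$$

For $\rho\le2$, the lower limit in (5) is a limit.

On (L3), let $C(\sigma)$ be the capacity when the noise variance is $1/\sigma$.

**Theorem 3.** Let $\sigma_*\in(0,1)$ solve $\rho\sigma=2(1-\sqrt\sigma)$. On (L3), $\mathcal E\le\rho\,C(\sigma_*)$. On the wideband channel, $\mathcal E=\rho\sigma_*C$, and for $\rho\le2$ the lower limit in (5) is a limit. In particular, on the wideband channel under Condition A and MSE,

$$
\lim_{D\to0}\frac{\mathrm{AoI}^*(D)}{\ln(1/D)}=\frac{3+\sqrt5}{2}\cdot\frac{3}{4C}. \tag{7}
$$

**Theorem 4.** Consider the five-letter channel with $W(y|x)=1/3$ for $y=x$ and $W(y|x)=1/6$ otherwise, with output feedback. For every source satisfying Condition A and every $\rho>2$,

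$$
\limsup_{D\to0}\frac{\mathrm{AoI}^*(D)}{\ln(1/D)}<\frac3{2\mathcal E}.
$$

**Remark 1.** For the noiseless binary channel and MSE, (5) and (6) give $\mathrm{AoI}^*(D)\sim\frac34\log_2(1/D)$. Thus no causal scheme improves on the slope found in [1]. On every link considered here, (3) places the MSE slope between one and three times $3/(4C)$.

**Remark 2.** Let $W$ be positive and put $C_1=\max_{x,x'}\mathrm{KL}(W_x\|W_{x'})$. A separated design sends the quantizer index with block error probability of order $D$. The optimal variable-length error exponent is $C_1(1-R/C)$ [15], so repeating such a code with zero wait gives the slope

$$
\frac32\Big(\frac1{\rho C}+\frac1{C_1}\Big). \tag{8}
$$

This is strictly larger than $3/(2\mathcal E)$ on (L1), because $\mathcal K$ contains $(0,C_1)$ and a point $(C,j)$ with $j>0$.

**Remark 3.** On the wideband channel, the MSE exponent with a reject option is $(3-\sqrt5)C\approx0.764\,C$. With a forced decision, the exponent of the worst-case MSE is $C/3$ [10], [12]. A status monitor can reject at almost no cost, since it keeps its previous update.

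The proof of Theorem 1 has three steps. We first analyze the zero-wait scheme. We then bound how far any scheme can work ahead on later samples. Finally, we show that this bound excludes a smaller age.

### A. Zero-wait Sampler and Uniform Quantizer

Take one-sample codes with $p\to1$ and $\delta\le e^{-\theta L}$. Quantize $\tau$ uniformly into $\lceil e^{\theta L/\rho}\rceil$ cells, and give the encoder a uniformly random point of the selected cell. This leaves $p$ unchanged and gives distortion at most $\delta'=2^{\rho+1}e^{-\theta L}$.

Apply this code to $X_0,X_L,X_{2L},\dots$, with fresh randomness each time. The receiver displays the latest accepted sample. By Condition A, given the past, a sample is rejected with probability at most $\beta=M(1-p)\to0$, and its expected distortion on the acceptance event is at most $M\delta'$. Summing over the number of consecutive rejections gives

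$$
\mathrm{AoI}\le\frac{3L}2+\frac{L\beta}{1-\beta},\qquad \mathrm{Dist}\le\frac{M\delta'}{1-\beta}. \tag{9}
$$

Letting $L\to\infty$ and then $\theta\uparrow\mathcal E$ proves "$\le$" in (5). If the ratio of successive code lengths tends to one, the same argument bounds the upper limit.

### B. Cost of Sending Later Samples Early

We first need a strong converse for one sample.

**Lemma 1.** For every $\epsilon>0$ there are $\gamma>0$, $L_0$ and $g_0$ such that every one-sample code of length $L\ge L_0$ satisfies

$$
p\le e^{-\gamma L}+\delta e^{(\mathcal E+\epsilon)L}.
$$

On (L2) and (L3), this holds even if the code uses ACKs at least $g_0$ slots apart.

*Proof:* See Appendix A. ∎

Now fix any causal scheme and a constant $B\ge1$. Put

$$
n=\frac1\rho\ln\frac1D,\qquad r=\frac{\mathcal E}{\rho},\qquad N=\lceil Bn\rceil .
$$

Divide time into blocks of $N$ slots. Consider one block and renumber its starting time as $0$. Condition on the shared randomness, on the samples with negative indices, and on the outputs of earlier blocks. The scheme is then deterministic, and Condition A still holds.

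Write $\xi=(X_0,\dots,X_N)$ and $X^{<a}=(X_0,\dots,X_{a-1})$. With $q$ denoting conditional output likelihoods, define

$$
\iota(a,t)=\ln\frac{q(Y^t\mid\xi)}{q(Y^t\mid X^{<a})},\qquad 0\le a\le N+1,\quad 0\le t\le N .
$$

This is the information received by time $t$ about the samples with index at least $a$. Note that $\iota(N+1,t)=0$, and that causality gives $\iota(a,a)=0$.

For $0\le s\le d\le N$, call $(s,d)$ *certified* if

$$
\min_cE[|X_s-c|^\rho\mid Y^d]\le nD .
$$

**Lemma 2.** Fix $B$ and $\epsilon>0$. With probability tending to one as $D\to0$, uniformly in the scheme, the block and the conditioning, every certified pair $(s,d)$ satisfies

$$
r(d-t)\ge(1-\epsilon)n-\iota(a,t)+\frac{\iota(s+1,d)^+}{1+\rho}\quad\text{for all }a\le s,\ t\le d. \tag{10}
$$

*Proof:* See Appendix B. ∎

The last term is the cost of working ahead. Informally, the nats spent on later samples could have been split in the ratio $1:\rho$ between further digits of $X_s$ and a checksum. The proof carries out this exchange by random coding.

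### C. Lower Bound for All Causal Schemes

The next lemma is deterministic.

**Lemma 3.** Let $0\le d_1<\dots<d_m\le T$. Suppose that numbers $s_k$ and $x_k\ge0$ satisfy

$$
d_k-s_k\ge1+\frac{x_k}3\quad(k\le m),\qquad d_{k+1}-d_k\ge1-x_k+\frac{x_{k+1}}3\quad(k<m). \tag{11}
$$

Put $d_{m+1}=T$. Let $\Delta(t)=t$ before $d_1$, and let $\Delta(t)=t-s_k$ on $[d_k,d_{k+1})$. Then $\int_0^T\Delta(t)\,dt\ge\frac32T-2$.

*Proof:* Put $\ell_k=d_{k+1}-d_k$ and $b_k=(\frac12-\frac{x_k}3)^+\in[0,\frac12]$. The first inequality in (11) gives

$$
J_k:=\int_{d_k}^{d_{k+1}}\big(\Delta-\tfrac32\big)\ge\tfrac12\ell_k^2-b_k\ell_k .
$$

If $k<m$ and $b_k>0$, the second gives $\ell_k\ge3b_k-b_{k+1}$. Since $(\ell_k-2b_k)^2\ge0$, every $k<m$ satisfies

$$
J_k\ge b_k\ell_k-2b_k^2\ge b_k^2-b_kb_{k+1}\ge\tfrac12(b_k^2-b_{k+1}^2).
$$

These terms telescope to at least $-\frac18$. Also $J_m\ge-\frac12b_m^2\ge-\frac18$, and the initial interval contributes at least $-\frac98$. ∎

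*Proof of Theorem 1:* It remains to prove "$\ge$". Take a scheme with $\mathrm{Dist}\le D$. In a block, let $S(t)$ be the largest $s$ such that $(s,d)$ is certified for some $d\le t$, and let $S(t)=0$ if there is none. Let $d_1<\dots<d_m$ be the times at which this largest index first exists or increases, and put $s_k=S(d_k)$. Each pair $(s_k,d_k)$ is certified.

Suppose that (10) holds, and set

$$
u=\frac{(1-\epsilon)n}{r},\qquad x_k=\frac{\iota(s_k+1,d_k)^+}{(1-\epsilon)n}.
$$

Apply (10) to $(s_k,d_k)$ with $a=t=s_k$. Apply it also to $(s_{k+1},d_{k+1})$ with $a=s_k+1$ and $t=d_k$. Because $1/(1+\rho)\ge1/3$, these give (11) when time is measured in units of $u$. Lemma 3 then yields

$$
\sum_{t=1}^N(t-S(t))\ge\tfrac32Nu-2u^2-N,
$$

where the last term accounts for replacing the integral by a sum.

Call time $t$ *bad* if $E[|X_{U_t}-\hat X_t|^\rho\mid Y^t]>nD$. By Markov's inequality, the long-run expected fraction of bad times is at most $1/n$. At any other time, either $U_t<0$ or $(U_t,t)$ is certified, so $U_t\le S(t)$. Hence

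$$
t-U_t\ge t-S(t)-N\,\mathbf 1\{t\text{ is bad}\}.
$$

Averaging over the conditioning and over blocks, Lemma 2 gives

$$
\mathrm{AoI}\ge(1-o(1))\Big(\frac32u-\frac{2u^2}{N}-1\Big)-\frac Nn .
$$

Here $u/\ln(1/D)=(1-\epsilon)/\mathcal E$ and $u/N\le1/(rB)$. Let $D\to0$, then $\epsilon\to0$ and $B\to\infty$. ∎

## IV. Numerical Results

We evaluate the formulas for MSE. Consider a binary symmetric channel (BSC) with crossover probability $\alpha<1/2$ and output feedback. Let $z$ be the probability under $PW$ of the output opposite to $x$, and let $h$ be the binary entropy. Then $I(P)=h(z)-h(\alpha)$ is concave in $z$, while $I(P)+\mathrm{KL}(PW\|W_x)=(z-\alpha)\ln\frac{1-\alpha}\alpha$ is affine. Thus (6) becomes

$$
\mathcal E=2\max_{1/2\le z\le1-\alpha}\min\Big\{h(z)-h(\alpha),\ \frac{z-\alpha}3\ln\frac{1-\alpha}\alpha\Big\}.
$$

The slope equals $3/(4C)$ exactly when $3C\le(\frac12-\alpha)\ln\frac{1-\alpha}\alpha$. Numerically, this holds up to $\alpha\approx0.026$. The table lists slopes divided by $3/(4C)$.

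| Link | Optimal | Separated design (8) |
|---|---|---|
| BSC(0.01), output feedback | 1 | 1.28 |
| BSC(0.1), output feedback | 1.04 | 1.42 |
| BSC(0.25), output feedback | 1.10 | 1.48 |
| BSC with $\alpha\to1/2$, output feedback | 9/8 | 3/2 |
| Channel of Theorem 4 | 1.27 | 1.84 |
| Wideband Gaussian, ACKs | 2.62 | – |

## V. Conclusion

On the links studied here and for $\rho\le2$, the high-resolution age-distortion tradeoff is governed by the transmission of one sample with a reject option. The zero-wait sampler and uniform quantizer of [1] remain first-order optimal against all causal schemes, with capacity replaced by $\mathcal E/\rho$. We have not evaluated $\mathcal E$ on (L2) or on Gaussian channels of fixed dimension, and for those links (5) is established only as a lower limit. The exact slope for $\rho>2$ also remains open.

## References

[1] J. Li and W. Zhang, "Joint design of sampler and compressor for timely status updates: Age-distortion tradeoff," arXiv:2305.03310.

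[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[4] P. Mayekar, P. Parag, and H. Tyagi, "Optimal source codes for timely updates," *IEEE Trans. Inf. Theory*, 2020.

[5] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion: Constant and age-dependent distortion constraints," arXiv:1912.13493.

[6] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," arXiv:1704.04155.

[7] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," arXiv:1901.01573.

[8] A. Arafa and R. D. Wesel, "Timely transmissions using optimized variable length coding," arXiv:2102.07756.

[9] A. Arafa, K. Banawan, K. G. Seddik, and H. V. Poor, "Sample, quantize and encode: Timely estimation over noisy channels," arXiv:2007.10200.

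[10] M. V. Burnashev, "On the minimum attainable mean-square error for parameter transmission over a white Gaussian channel," *Probl. Inf. Transm.*, 1985.

[11] N. Merhav, "Exponential error bounds on parameter modulation-estimation for discrete memoryless channels," arXiv:1212.4649.

[12] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation-estimation under bandwidth constraints," arXiv:1606.06576.

[13] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[14] A. J. Viterbi, "Error bounds for the white Gaussian and other very noisy memoryless channels with generalized decision regions," *IEEE Trans. Inf. Theory*, 1969.

[15] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inf. Transm.*, 1976.

[16] B. D. Kudryashov, "Message transmission over a discrete channel with noiseless feedback," *Probl. Inf. Transm.*, 1979.

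[17] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[18] B. Nakiboğlu, S. K. Gorantla, L. Zheng, and T. P. Coleman, "Bit-wise unequal error protection for variable length block codes with feedback," arXiv:1101.1934.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, 1976.

[21] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, 1957.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

## Appendix A: Proof of Lemma 1

By (1) and averaging over the shared randomness, it suffices to show for deterministic codes that

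$$
P(\Gamma\ge(\mathcal E+\epsilon)L)\le e^{-\gamma L}. \tag{12}
$$

For (L1), this is proved in Appendix C, which does not use Lemma 1. For (L2) and (L3), we combine concentration, in the spirit of [20], with a rescaling of the parameter like that in [12].

*No feedback.* On (L2), changing one output letter changes the posterior density by a bounded factor, so it changes $\Gamma$ by $O(1)$. On (L3), every codeword has norm $O(\sqrt L)$, so $\Gamma$ is $O(\sqrt L)$-Lipschitz in $Y^L$, whatever the dimension. In both cases there is $\gamma_1>0$ such that, for large $L$,

$$
P\big(|\Gamma-E[\Gamma\mid\tau]|\ge\epsilon L/4\ \big|\ \tau\big)\le e^{-\gamma_1L}. \tag{13}
$$

If (12) fails for every $\gamma$, there is a sequence of codes with $L\to\infty$ and $\pi:=P(\Gamma\ge(\mathcal E+\epsilon)L)=e^{-o(L)}$. The set

$$
G=\{\tau:\ P(\Gamma\ge(\mathcal E+\epsilon)L\mid\tau)\ge\pi/2\}
$$

has Lebesgue measure $|G|\ge\pi/2$. For $\tau\in G$, (13) forces $E[\Gamma\mid\tau]\ge(\mathcal E+3\epsilon/4)L$. Applying (13) again, $\Gamma\ge(\mathcal E+\epsilon/2)L$ with conditional probability at least $1-e^{-\gamma_1L}$.

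Let $\Phi$ be the distribution function of the uniform law on $G$. It is $|G|^{-1}$-Lipschitz. To send a uniform variable $\tau'$, encode $\Phi^{-1}(\tau')$. Accept when $\Gamma\ge(\mathcal E+\epsilon/2)L$, and output $\Phi(c)$, where $\Gamma$ and its minimizer $c$ are computed for the original code. The new codes have $p\to1$ and

$$
\delta\le|G|^{-1-\rho}e^{-(\mathcal E+\epsilon/2)L}.
$$

This contradicts the definition of $\mathcal E$.

*ACK feedback.* There are at most $(g_0+1)^{\lceil L/g_0\rceil}$ ACK patterns. Freezing a pattern gives an encoder without feedback. On the outputs that produce this pattern, the frozen and the original encoder have the same likelihoods, and hence the same $\Gamma$. For large $g_0$, a union bound over the patterns gives (12) with $\gamma/2$ in place of $\gamma$. ∎

## Appendix B: Proof of Lemma 2

We may assume $\epsilon<1$. It suffices to prove (10) with $\epsilon$ replaced by a multiple of $\epsilon$, where the factor depends only on $B$, $\rho$ and $\mathcal E$.

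For indices $a\le s\le d$ and $t\le d$, let $f$ be the conditional density of $X_s$ given $(X^{<a},Y^t)$. Let $c=c(Y^d)$ be a minimizer in the definition of certification.

**Step 1: Typical behavior.** Let $a\le s<b$, and let $h\ge0$ be a function on $[0,1]$ that may depend on $(X^{<a},Y^t)$. Then

$$
E\big[h(X_s)\,e^{\iota(b,t)-\iota(a,t)}\big]\le M\sup\int_0^1h(x)\,dx, \tag{14}
$$

where the supremum is over $(X^{<a},Y^t)$. Indeed, the exponential factor equals $q(Y^t|X^{<a})/q(Y^t|X^{<b})$. So the left side is at most the mean of $h(X_s)$ under the law in which $Y^t$ and $X_s$ are conditionally independent given $X^{<a}$. Condition A bounds that mean.

With probability tending to one, the following hold for all indices:

1. $-\epsilon n\le\iota(a,t)\le n^4$.
2. $\ln f(X_s)\le\iota(a,t)+\epsilon n$.
3. If $(s,d)$ is certified, then $|X_s-c|\le e^{-(1-\epsilon)n}$.
4. If $|X_s-c|\le e^{-(1-\epsilon)n}$, then $\iota(a,d)\ge\iota(s+1,d)+(1-2\epsilon)n$.

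Each follows from Markov's inequality. For item 1, use $Ee^{-\iota}\le1$ and $E\iota^+\le CN+1$. The failure probability is $O(n^{-3})$ for each of the $O(n^2)$ pairs. For item 2, use (14) with $h=f$ and $b=N+1$. Item 3 fails with probability at most $ne^{-\rho\epsilon n}$. For item 4, use (14) at time $d$, with $b=s+1$ and $h$ the indicator of $|x-c|\le e^{-(1-\epsilon)n}$. The failure probabilities in items 2–4 are exponentially small, and there are polynomially many indices.

**Step 2: A rare event.** Fix $a,s,t,d$ and an integer $R\in[0,2n^4]$. Put

$$
K_0=\frac{2\mathcal E+B+2\rho+6}{\rho},\qquad n_1=r(d-t)+K_0\epsilon n,\qquad \Lambda=(1+\rho)n_1-\rho(n-R).
$$

Let $\mu$ be the law of $\xi$ given $(X^{<a},Y^t)$, and let $y=(Y_{t+1},\dots,Y_d)$. Then

$$
\lambda(\xi,y):=\iota(a,d)-\iota(a,t)=\ln\frac{q(y\mid\xi,Y^t)}{\int q(y\mid\xi',Y^t)\,\mu(d\xi')},
$$

so $\int e^{\lambda(\xi,y)}\mu(d\xi)=1$. Say that $\xi$ *passes* if

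$$
(s,d)\text{ is certified},\qquad |X_s(\xi)-c|\le e^{-(1-\epsilon)n},\qquad\lambda(\xi,y)\ge\Lambda .
$$

Let $\mathcal B$ be the event that the true $\xi$ passes and $f(X_s)\le e^R$. We show that $P(\mathcal B)$ is exponentially small by constructing a one-sample code.

The terminals share a copy of $(X^{<a},Y^t)$. If $\mu(f(X_s)\le e^R)<e^{-\epsilon n}$, the receiver rejects. Otherwise, let $\mu'$ be $\mu$ conditioned on $f(X_s)\le e^R$. Then $\mu'\le e^{\epsilon n}\mu$. Under $\mu'$, the distribution function $\Phi$ of $X_s$ is $e^{R+\epsilon n}$-Lipschitz, and $\Phi(X_s)$ is uniform.

Divide $[0,1]$ into $m=\lceil e^{n_1}\rceil$ equal cells. For each cell $k$, independently draw a shared codeword $\xi_k$ from $\mu'$ conditioned on $\Phi(X_s)$ lying in that cell.

If $\tau$ lies in cell $J$, the transmitter runs slots $t+1,\dots,d$ of the given scheme with source sequence $\xi_J$. The receiver supplies the feedback that the scheme prescribes. It accepts if some $\xi_k$ passes, and outputs $\Phi(X_s(\xi_k))$ for the first such $k$.

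The sequence $\xi_J$ has law $\mu'$, and $\mu'\ge\mu$ on $\{f(X_s)\le e^R\}$. Hence

$$
p\ge P(\mathcal B)-e^{-\epsilon n}.
$$

If the selected index is $J$, the error is at most $1/m$. Otherwise it is at most

$$
\frac1m+e^{R+\epsilon n}\big(|X_s(\xi_J)-c|+e^{-(1-\epsilon)n}\big).
$$

Given the shared past, $\tau$, $\xi_J$ and $y$, the other codewords keep their original laws. The probability that one of them passes is therefore at most

$$
m\,\mu'(\lambda(\cdot,y)\ge\Lambda)\le m\,e^{\epsilon n-\Lambda}.
$$

Moreover, $\mu'\le e^{\epsilon n}\mu$ gives $E[|X_s(\xi_J)-c|^\rho;\text{certified}]\le e^{\epsilon n}nD$. Since $D=e^{-\rho n}$ and $n_1-\Lambda+\rho R-\rho n=-\rho n_1$, we obtain for large $n$

$$
\delta\le3^\rho\Big[m^{-\rho}+m\,e^{\epsilon n-\Lambda+\rho(R+\epsilon n)}\big(e^{\epsilon n}nD+e^{-\rho(1-\epsilon)n}\big)\Big]\le e^{-\rho n_1+(3+2\rho)\epsilon n}.
$$

Pad the code to length $L=d-t+\lceil\epsilon n\rceil$. For large $n$,

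$$
(\mathcal E+\epsilon)L\le\mathcal E(d-t)+(2\mathcal E+B+2)\epsilon n .
$$

The choice of $K_0$ gives $\delta e^{(\mathcal E+\epsilon)L}\le e^{-\epsilon n}$. Eventually $L\ge L_0$ and $g(D)\ge g_0$, so Lemma 1 yields

$$
P(\mathcal B)\le e^{-\gamma\epsilon n}+2e^{-\epsilon n}.
$$

**Step 3: Conclusion.** There are polynomially many choices of $(a,s,t,d,R)$. So, with probability tending to one, items 1–4 hold and none of the events $\mathcal B$ occurs.

On this event, let $(s,d)$ be certified and take $R=\lceil\iota(a,t)+\epsilon n\rceil$, which is in range by item 1. Items 2 and 3 force $\lambda<\Lambda$. Item 4 then gives

$$
(1-2\epsilon)n+\iota(s+1,d)-\iota(a,t)<(1+\rho)n_1-\rho n+\rho\big(\iota(a,t)+\epsilon n+1\big).
$$

Divide by $1+\rho$ and use $\iota\ge\iota^+-\epsilon n$. For large $n$, this gives (10) with $(K_0+4)\epsilon$ in place of $\epsilon$. ∎

## Appendix C: Proof of Theorem 2

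Let $\mathcal E_0$ be the right side of (6).

**Converse.** Consider a deterministic code. Write $F\lesssim G$ if, for each $\epsilon>0$, the probability $P(F>G+\epsilon L)$ is exponentially small in $L$, uniformly over codes. We prove $\Gamma\lesssim\mathcal E_0L$. By (1), this gives $\mathcal E\le\mathcal E_0$. Together with the achievability part below, it also gives (12).

Let $Q_t$ be the law of $Y_t$ given $Y^{t-1}$. The logarithm of the posterior density at the true $\tau$ is

$$
\lambda=\sum_{t=1}^L\ln\frac{W(Y_t|A_t)}{Q_t(Y_t)} .
$$

Let $c$ be the minimizer in $\Gamma$. The posterior mass outside $|\tau-c|\le e^{-\Gamma/\rho+\epsilon L}$ is at most $e^{-\rho\epsilon L}$. Inside this interval, the points with density below $e^{\Gamma/\rho-2\epsilon L}$ have mass at most $2e^{-\epsilon L}$. Thus

$$
\Gamma\lesssim\rho\lambda. \tag{15}
$$

Let $Q^*$ be the capacity-achieving output law, so that $\mathrm{KL}(W_x\|Q^*)\le C$ for all $x$. Azuma's inequality gives $\sum_t\ln[W(Y_t|A_t)/Q^*(Y_t)]\lesssim CL$. The product $\prod_tQ^*(Y_t)/Q_t(Y_t)$ has mean at most one. Hence $\lambda\lesssim CL$, which settles the case in which $W$ has a zero entry.

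Now let $W$ be positive, and put

$$
i_t=\max\{I(P):PW=Q_t\},\qquad j_t=\max_x\mathrm{KL}(Q_t\|W_x).
$$

Then $(i_t,j_t)\in\mathcal K$.

Let $G$ be $[0,\frac13]$ or $[\frac23,1]$, and let $Q_t^G$ be the law of $Y_t$ given $Y^{t-1}$ and $\tau\in G$. Bayes' rule gives

$$
-\ln P(\tau\in G\mid Y^L)=\ln3+\sum_t\ln\frac{Q_t(Y_t)}{Q_t^G(Y_t)} .
$$

The summands are bounded. Their conditional means given $Y^{t-1}$ are $\mathrm{KL}(Q_t\|Q_t^G)\le j_t$, since $Q_t^G$ is a mixture of rows of $W$. Every $c$ is at distance at least $\frac16$ from one of the two sets $G$. Azuma's inequality therefore gives

$$
\Gamma\lesssim\sum_tj_t. \tag{16}
$$

Next, consider $H_0(Q)=\min\{\sum_xP(x)H(W_x):PW=Q\}$. As the value of a linear program, it is convex and piecewise linear on its domain. Thus $H_0(Q)=\max_{v\in\mathcal V}\langle Q,v\rangle$ for a finite set $\mathcal V$ of vectors, each satisfying $\langle W_x,v\rangle\le H_0(W_x)\le H(W_x)$. Choose $v_t$ attaining the maximum at $Q_t$, and write

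$$
\lambda=\sum_t\big[\ln W(Y_t|A_t)+v_t(Y_t)\big]+\sum_t\big[-\ln Q_t(Y_t)-v_t(Y_t)\big].
$$

All summands are bounded. Those in the first sum have nonpositive conditional mean given $(\tau,Y^{t-1})$. Those in the second have conditional mean $H(Q_t)-H_0(Q_t)=i_t$ given $Y^{t-1}$. Azuma's inequality, applied in the two filtrations, gives $\lambda\lesssim\sum_ti_t$. With (15), (16) and the convexity of $\mathcal K$,

$$
\Gamma\lesssim\min\Big\{\rho\sum_ti_t,\ \sum_tj_t\Big\}\le\mathcal E_0L .
$$

**Achievability.** We use the alarm signalling of [16]–[18]. Let $i,j>0$ be strictly smaller than the coordinates of some point of $\mathcal K$. If $W$ has a zero entry, require only $i<C$.

For all large $\ell$, there is a length-$\ell$ code with $b=\lceil e^{\ell i}\rceil$ *digit* words and one *alarm* word such that:

- each digit is decoded correctly with probability $1-o(1)$;
- the alarm is decoded as a digit with probability at most $e^{-\ell j}$.

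To see this, write the point of $\mathcal K$ as a finite convex combination, and assign pairs $(P_t,x_t)$ to the positions in the corresponding proportions. Draw $2b$ digit words with independent letters of laws $P_t$, and take $(x_t)$ as the alarm. The decoder declares an alarm unless

$$
\sum_{t=1}^\ell\ln\frac{(P_tW)(Y_t)}{W(Y_t|x_t)}\ge\ell j,
$$

in which case it outputs the most likely digit. Markov's inequality gives the second property. The law of large numbers and the random-coding theorem give a vanishing average error for digits, and keeping the better half gives the first property. If $W(y_0|x)=0$, use a full-support $P$ with $I(P)>i$ and the alarm $(x,\dots,x)$, and declare an alarm unless $y_0$ occurs.

Now fix integers $m'\ge m\ge2$ and suppose $j\le\rho i$. A sample has a *window* of $m'$ subblocks of length $\ell$. Its first $m$ base-$b$ digits are scheduled in the first $m$ subblocks, most significant first. A *fault* occurs when the receiver outputs a digit other than the scheduled one. The transmitter sees this through the feedback and sends alarms for the rest of the window. The receiver accepts if it decodes no alarm in the window.

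If the first fault is at digit $k$, the error is at most $b^{-(k-1)}$, and the conditional probability of acceptance is at most $e^{-\ell j(m'-k)}$. Without a fault, the error is at most $b^{-m}$. Since $j\le\rho i$,

$$
\delta\le\max\{e^{-\ell j(m'-1)},\ e^{-\ell\rho im}\}. \tag{17}
$$

Take $m'=m$ and $j=\rho i<\mathcal E_0$. As $\ell\to\infty$, we have $p\to1$, so the exponent $j(m-1)/m$ is achieved at all large lengths $m\ell$. Letting $m\to\infty$ and $j\uparrow\mathcal E_0$ proves (6). The statement after (9) gives the existence of the limit. ∎

## Appendix D: Proof of Theorem 3

**Achievability on the wideband channel.** We use orthogonal signals with a reject option, as in [13], [14]. Fix $0<\sigma<\sigma_*$, quantize uniformly into $m=\lceil e^{\sigma CL}\rceil$ cells, and take $w=m$. For cell $J$, send $\sqrt{2C}$ times the $J$th unit vector in every slot.

The coordinates of $L^{-1/2}\sum_tY_t$ are independent normal variables of variance one. Coordinate $J$ has mean $a=\sqrt{2CL}$, and the others have mean zero. Accept index $k$ if coordinate $k$ is at least $(1-\epsilon)a$ and all others are at most $(\sqrt\sigma+\epsilon)a$.

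For small $\epsilon$, we have $p\to1$. A wrong index is accepted with probability at most

$$
m\,e^{-CL(1-\epsilon)^2}e^{-CL(1-\sqrt\sigma-\epsilon)^2}\le2e^{-CL[2(1-\sqrt\sigma)-4\epsilon]}.
$$

Since $2(1-\sqrt\sigma)>\rho\sigma$, we get $\delta=O(e^{-\rho\sigma CL})$ for all large $L$. Thus $\mathcal E\ge\rho\sigma_*C$, and the statement after (9) applies. On the wideband channel $C(\sigma)=\sigma C$, so only the general converse remains.

**Converse.** Fix $0<\theta<\mathcal E$. Take deterministic encoders $\tau\mapsto\phi(\tau)$ with $P(\Gamma\ge\theta L)\to1$. Their codewords satisfy $\|\phi\|^2=O(L)$. In this appendix, put

$$
n=\theta L/\rho,\qquad Y_\sigma=\sqrt\sigma\,\phi(\tau)+Z,\qquad I(\sigma)=I(\tau;Y_\sigma),
$$

with the same $Z$ for all $\sigma$. The actual output is $Y_1$. Define $\omega(x)=\min\{-\ln|x|,n\}$ and $\psi=\phi(\tau')-\phi(\tau)$, and let

$$
F=-\ln\min_{c\in[0,1]}\int_0^1\exp\Big(-\rho\,\omega(\tau'-c)+\langle Z,\psi\rangle-\tfrac12\|\psi\|^2\Big)d\tau' .
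$$

By Bayes' rule, $F$ is the log posterior density at $\tau$ plus $-\ln\min_cE[e^{-\rho\omega(\tau-c)}\mid Y_1]$. The first term has mean $I(1)\ge(1-o(1))n$, by (2). The second is at least $\min\{\Gamma,\rho n\}-\ln2$. Hence

$$
EF\ge(1+\rho-o(1))\,n. \tag{18}
$$

We bound $EF$ from above using a noisier channel. Fix $\sigma\in[\sigma_*,1]$.

*Step 1: Comparison with the noisier posterior.* Let $\nu$ be the posterior law of $\tau$ given $Y_\sigma$, and draw $\tau'$ from $\nu$, conditionally independently of $\tau$. Let $c(Y_\sigma)$ maximize $\int\omega(\tau'-c)\,d\nu$, and put $\kappa=E\,\omega(\tau-c(Y_\sigma))$. Write the integral in $F$ as an integral against $\nu$ and apply Jensen's inequality. The mean divergence of $\nu$ from the uniform law is $I(\sigma)$, so

$$
EF\le I(\sigma)+\rho\kappa-E\langle Z,\psi\rangle+\tfrac12E\|\psi\|^2 .
$$

The pairs $(\tau,Y_\sigma)$ and $(\tau',Y_\sigma)$ have the same law. Therefore $E\|Z-\sqrt\sigma\psi\|^2=E\|Z\|^2$, which gives $E\langle Z,\psi\rangle=\frac{\sqrt\sigma}2E\|\psi\|^2$. By (4), $E\|\psi\|^2=4I'(\sigma)$. Thus

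$$
EF\le I(\sigma)+\rho\kappa+2(1-\sqrt\sigma)I'(\sigma). \tag{19}
$$

*Step 2: Digits decodable in the noisier channel.* For integers $0\le k\le n$, let $V_k=\lfloor e^k\tau\rfloor$. Let $h_k$ be minus the logarithm of the posterior probability, given $Y_\sigma$, of the true value of $V_k$. For fixed $\tau$, the function $h_k$ is $O(\sqrt L)$-Lipschitz in $Z$.

Let $K=K(\tau)$ be the largest $k$ with $E[h_k\mid\tau]\le L^{2/3}$. It exists because $h_0=0$ almost surely. Put $V=(K,V_K)$, which is a function of $\tau$. A value $(k,v)$ of $V$ has probability at most $e^{-k}$. Also, $P(V_k=v\mid Y_\sigma)/(n+1)$ sums to at most one over the pairs $(k,v)$. These two facts give

$$
H(V)\ge EK,\qquad H(V\mid Y_\sigma)\le Eh_K+\ln(n+1)=O(L^{2/3}).
$$

By Gaussian concentration, $P(k>K,\ h_k\le\frac12L^{2/3})\le e^{-\Omega(L^{1/3})}$. The interval $|\tau-c(Y_\sigma)|\le e^{-k}$ meets at most three cells of $V_k$, so

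$$
P\big(|\tau-c(Y_\sigma)|\le e^{-k},\ h_k>\tfrac12L^{2/3}\big)\le3e^{-L^{2/3}/2}.
$$

Consequently, for large $L$,

$$
\kappa\le\sum_{0\le k\le n}P\big(|\tau-c(Y_\sigma)|\le e^{-k}\big)\le EK+2\le H(V)+2. \tag{20}
$$

*Step 3: The entropy of these digits.* Keep $V$ fixed and put $J(x)=I(\tau;Y_x\mid V)$. This function is concave, with $J(0)=0$, and

$$
I(x)=H(V)-H(V\mid Y_x)+J(x). \tag{21}
$$

For $0<\eta\le1$, the concavity of $I$ and $J$ gives

$$
\eta I'(\sigma+\eta)\le I(\sigma+\eta)-I(\sigma)\le H(V\mid Y_\sigma)+\frac\eta\sigma J(\sigma).
$$

Thus $J(\sigma)\ge\sigma I'(\sigma+\eta)-O(L^{2/3}/\eta)$. Substituting in (21) at $x=\sigma$ yields

$$
H(V)\le I(\sigma)-\sigma I'(\sigma+\eta)+O(L^{2/3}/\eta). \tag{22}
$$

*Step 4: Choice of $\sigma$.* For $\sigma\ge\sigma_*$ we have $2(1-\sqrt\sigma)\le\rho\sigma$. Hence (19), (20) and (22) give

$$
EF\le(1+\rho)I(\sigma)+\rho\big[I'(\sigma)-I'(\sigma+\eta)\big]+O(L^{2/3}/\eta).
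$$

Take $\eta=L^{-2/9}$. The function $I'$ is nonnegative, nonincreasing and $O(L)$. So for some $\sigma=\sigma_*+k\eta$ with $0\le k<L^{1/9}$, the bracket is $O(L^{8/9})$. This $\sigma$ is below one for large $L$, and $I(\sigma)\le I(\sigma_*)+O(L^{8/9})$. Therefore

$$
EF\le(1+\rho)L\,C(\sigma_*)+O(L^{8/9}).
$$

Comparison with (18) gives $\theta\le\rho\,C(\sigma_*)$.

For $\rho=2$ we have $\sigma_*=(3-\sqrt5)/2$, and (7) follows from Theorem 1. ∎

## Appendix E: Proof of Theorem 4

For this channel, $\mathrm{KL}(W_a\|W_x)=C_1=\frac16\ln2$ whenever $a\ne x$. The identity

$$
I(P)+\mathrm{KL}(PW\|W_x)=\sum_aP(a)\,\mathrm{KL}(W_a\|W_x)
$$

shows that $i+j\le C_1$ on $\mathcal K$. A point mass gives the point $(0,C_1)$. The uniform law on the four letters other than $x$ gives $(i_0,C_1-i_0)$, where

$$
i_0=\tfrac13\ln2-\tfrac56\ln\tfrac54>0.045>C_1/3 .
$$

For $\rho>2$, Theorem 2 therefore gives $\mathcal E=\rho C_1/(1+\rho)$, attained at $i_*=C_1/(1+\rho)<i_0$.

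Use the scheme of Appendix C with $j<\rho i$ and $m'=\lceil m\rho i/j\rceil$, and take a new sample every $m$ subblocks. The windows now overlap, so the digits of later samples also confirm earlier ones. A fault in a digit of a sample triggers alarms until the end of that sample's window, and alarms override scheduled digits. A missed alarm that yields a wrong digit counts as a fault. With these rules, the proof of (17) holds for each sample, conditionally on the past and on the source.

Suppose that every word sent in a sample's window, and in the $m'$ subblocks before it, is decoded as sent. Then no alarm is sent or decoded in the window, and the sample is accepted. Given the earlier history, this event has probability $1-o(1)$ as $\ell\to\infty$. Applying this to every $(2m')$th sample shows that runs of rejections have geometric tails with a ratio tending to zero. Summing over these runs, as in (9), gives

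$$
\mathrm{AoI}\le\ell\big(m'+\tfrac m2+o(1)\big),\qquad\mathrm{Dist}=O\big(e^{-\ell j(m'-1)}\big).
$$

Let $\ell\to\infty$, then $m\to\infty$, and then $j\uparrow C_1-i$. For every $i\in(i_*,i_0)$ we obtain

$$
\limsup_{D\to0}\frac{\mathrm{AoI}^*(D)}{\ln(1/D)}\le\frac1{C_1-i}+\frac1{2\rho i}.
$$

At $i=i_*$, the right side equals $3/(2\mathcal E)$ and has derivative $(1-\rho/2)/\mathcal E^2<0$. Taking $i$ slightly above $i_*$ completes the proof. ∎
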